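# Prescribed weights and exact least squares solutions in sequential block iterative methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an inconsistent linear system, a sequential block iterative method approaches a limit cycle which in general misses the least squares solution. We ask whether weights prescribed from the matrix alone can remove this bias exactly. For every matrix with nonzero rows and every partition into blocks, we prove that an arbitrarily slight periodic modulation of sufficiently small convex weights does so. The iterates taken once per period converge linearly to a least squares solution, for every right-hand side. The block Kaczmarz method, whose weights are optimal for a single step, behaves differently. We give a system on which it stays away from the least squares solution under every nonzero periodic relaxation in $[0,1]$. With suitable parameters in $[0,2)$, however, it always reaches the weighted least squares limit of its simultaneous version in finitely many steps. With unrestricted real parameters, $2r(m+r)$ steps suffice for $m$ equations of rank $r$. These are existence results in exact arithmetic.

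*Keywords:* block iterative methods, Kaczmarz's method, inconsistent systems, least squares, controllability.
*2020 MSC:* Primary 65F10, 65F20; Secondary 93B05.

## 1. Introduction

Linear systems obtained from measurements, as in image reconstruction, are usually inconsistent. Simultaneous projection methods then converge to a weighted least squares solution. Sequential methods, which treat one block of equations at a time, converge only to a limit cycle, see [8, 9] and the review [6]. For general convex sets, such cycles admit no variational characterization [2].

Nikazad and Abbasi [15] replaced the convex weights inside a block by the weights that minimize the error after one step. For linear equations they identified the resulting method with block Kaczmarz [15, Remark 4.4]. They also observed that convex weights may be ahead after two steps [15, Remark 2.5]. In the inconsistent case, they found a weighted least squares limit for the simultaneous method but not for the sequential one [15, Proposition 4.7 and Remark 4.5]. These observations suggest the following question.

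*Can the weights of a sequential block method be prescribed, without knowing the right-hand side, so that the limit cycle passes exactly through the least squares solution? Are the optimal weights or the convex ones better for this purpose?*

The closest earlier result is due to Censor, Eggermont and Gordon [5]. They showed that the limit cycle shrinks to a weighted least squares solution as the relaxation parameter tends to zero. A fixed parameter in general leaves a bias, while decreasing schedules, such as that of [13], give up linear convergence. Symmetric sweeps lead to a weighted least squares problem, but its weight matrix is dictated by the method [9]. Extended Kaczmarz methods converge linearly to the least squares solution by adding column steps and a second iteration vector [14, 16, 19]. Finite termination is classical for simultaneous iterations of Richardson type [18], and it holds for a Krylov acceleration of block Kaczmarz on consistent systems [10]. We know of no earlier result in which a finite list of weights, independent of the right-hand side, makes the unmodified sequential iteration exact for general inconsistent systems.

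The paper is organized as follows. Section 2 states the algorithms, turns the question into a control problem, and recalls theorems of Sussmann and Krener. In Section 3 we prove that small periodic convex weights remove the bias for every matrix with nonzero rows and every partition (Theorem 3.2). Section 4 treats the optimal weights, that is, block Kaczmarz. Periodic underrelaxation can fail (Theorem 4.1), whereas suitable parameters in $[0,2)$ always give the weighted least squares solution of [15] in finitely many steps (Theorem 4.6).

## 2. Preliminaries and algorithms

Let $A\in\mathbb R^{m\times n}$ have rank $r$ and nonzero rows $a^1,\dots,a^m$, and let $V=R(A^T)$. The system $Ax=b$ may be inconsistent. Let $B_1,\dots,B_q$ be a partition of $\{1,\dots,m\}$, with corresponding row blocks $A_s$ and $b^s$. The orthogonal projection onto the hyperplane $\langle a^i,x\rangle=b_i$ is denoted by $P_i$.

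**Algorithm 2.1. Sequential block iteration with prescribed weights**
**Initialization:** Choose any $x^0\in\mathbb R^n$.
**Iterative Step:** Put $x^{k,0}=x^k$ and
$$x^{k,s}=x^{k,s-1}+\sum_{i\in B_s}w_i^k\big(P_i(x^{k,s-1})-x^{k,s-1}\big),\quad s=1,\dots,q,\qquad x^{k+1}=x^{k,q}.$$

We call the weights *convex* if $w_i^k>0$ and $\sum_{i\in B_s}w_i^k\le1$. Each new point is then a convex combination of the old point and its projections.

**Algorithm 2.2. Sequential block Kaczmarz with prescribed relaxation**
**Initialization:** Choose any $x^0\in\mathbb R^n$.
**Iterative Step:** Put $x^{k,0}=x^k$ and
$$x^{k,s}=x^{k,s-1}+\lambda_{k,s}A_s^\dagger\big(b^s-A_sx^{k,s-1}\big),\quad s=1,\dots,q,\qquad x^{k+1}=x^{k,q}.$$

The value $\lambda_{k,s}=1$ gives the step with the optimal weights of [15], and $\lambda_{k,s}=0$ skips a block. As in [15], one block update is an *atomic step*, and the passage from $x^k$ to $x^{k+1}$ is a *cycle*.

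In both algorithms an atomic step has the form $x\mapsto x+\sum_jw_j(S_jb-Q_jx)$, where $Q_j$ is an orthogonal projection, $Q_jS_j=S_j$ and $S_jA=Q_j$. We use this notation in two settings.

* In the *row setting* (Algorithm 2.1), $Q_i=a^i(a^i)^T/\|a^i\|^2$ and $S_ib=b_ia^i/\|a^i\|^2$. Numbers $\gamma_1,\dots,\gamma_m>0$ are given.
* In the *block setting* (Algorithm 2.2), $Q_s=A_s^\dagger A_s$, $S_sb=A_s^\dagger b^s$ and $\gamma_s=1$.

The operator $H=\sum_j\gamma_jQ_j$ is positive definite on $V$. Put
$$X^*=(H|_V)^{-1}\sum_j\gamma_jS_j,\qquad \hat x=X^*b+P_{N(A)}x^0.\tag{2.1}$$
Then $\hat x$ is the minimizer of $\sum_j\gamma_j\|Q_jx-S_jb\|^2$ nearest to $x^0$. In the row setting, $\gamma_i=\|a^i\|^2$ gives ordinary least squares. In the block setting, the objective is $\|Ax-b\|_M^2$ with $M=\operatorname{diag}((A_sA_s^T)^\dagger)$, as in [15, Proposition 4.7].

The operators $D_j=S_j-Q_jX^*$ satisfy
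$$Q_jD_j=D_j,\qquad \sum_j\gamma_jD_j=0,\qquad D_jA=0.\tag{2.2}$$
Give the space of linear maps $\mathbb R^m\to V$ the Frobenius inner product. Let $W$ be its smallest subspace that contains all $D_j$ and is invariant under left multiplication by all $Q_j$. Every element of $W$ vanishes on $R(A)$, so
$$\nu:=\dim W\le r(m-r).\tag{2.3}$$
On $W$ we consider the affine vector fields
$$f_j(X)=D_j-Q_jX,\qquad f_0(X)=\sum_j\gamma_jf_j(X)=-HX.$$

**Lemma 2.3.** *After finitely many atomic steps the iterate $x$ satisfies*
$$x-\hat x=L(x^0-\hat x)+Xb.$$
*Here $L:V\to V$ is the product of the operators $I-\sum_jw_jQ_j$ of these steps, and $X\in W$ is the image of $0$ under the composition of the maps $Z\mapsto Z+\sum_jw_jf_j(Z)$.*

**Proof.** We have $x^0-\hat x\in V$ and $S_jb-Q_j\hat x=D_jb$. Hence an atomic step changes $e=x-\hat x$ into $e+\sum_jw_j(D_jb-Q_je)$. The claim follows by induction. □

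Neither $L$ nor $X$ depends on $b$ or $x^0$. Our task is therefore to steer $X$ from $0$ back to $0$ while making $L$ a contraction, or zero.

We write $e^{tg}$ for the flow of a vector field $g$. A *bracket* of a family of vector fields is a member of the family or an iterated Lie bracket of its members. The *order* of a bracket of $g_0,\dots,g_m$ is the number of its entries other than $g_0$. The next result is a special case of [17, Theorem 7.3]; see also the condition $S(\theta)$ with $\theta=0$ in [7, Section 3.4].

**Theorem 2.4 (Sussmann).** *Let $g_0,\dots,g_m$ be analytic vector fields on $\mathbb R^\nu$, with $g_0(0)=0$, whose brackets span $\mathbb R^\nu$ at $0$. Call a bracket bad if it contains $g_0$ an odd number of times and each other $g_i$ an even number of times. Suppose that the value at $0$ of every bad bracket is a linear combination of values at $0$ of brackets of smaller order.*

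*Then, for all $T,\eta>0$, the points reached from $0$ at time $T$ by $\dot z=g_0(z)+\sum_iv_i(t)g_i(z)$, with measurable $|v_i|\le\eta$, form a neighborhood of $0$.*

We also use the following form of Krener's theorem [12], see [1, Theorem 8.1 and its proof].

**Theorem 2.5 (Krener).** *Let $\mathcal F$ be a family of smooth complete vector fields on a $k$-dimensional manifold, whose brackets span the tangent space at $y$. For every $T>0$ there are $g_1,\dots,g_k\in\mathcal F$ and $t^0\in(0,T)^k$ such that*
$$\beta(t)=e^{-t_kg_k}\circ\dots\circ e^{-t_1g_1}(y)$$
*has rank $k$ at $t^0$.*

**Remark 2.6.** Theorem 2.5 has two consequences.

(i) The set of points from which $y$ can be reached by forward flows of $\mathcal F$ has nonempty interior.

(ii) Every point near $y$ is joined to $y$, in either direction, by $2k$ flows with real times. To see this, compose $\beta$ with the fixed diffeomorphism $e^{t_1^0g_1}\circ\dots\circ e^{t_k^0g_k}$.

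## 3. Convergence with periodic convex weights

This section uses the row setting. We first verify Sussmann's condition, using the fact that each $Q_i$ has rank one.

**Lemma 3.1.** *The fields $f_0,f_1,\dots,f_m$ on $W$ satisfy the hypotheses of Theorem 2.4.*

**Proof.** On $V\oplus\mathbb R^m$ define
$$E_0=\begin{pmatrix}H&0\\0&0\end{pmatrix},\qquad E_i=\begin{pmatrix}Q_i&-D_i\\0&0\end{pmatrix},\quad i=1,\dots,m.\tag{3.1}$$
Associate with $Y=\begin{pmatrix}K&Z\\0&0\end{pmatrix}$ the field $X\mapsto KX+Z$, whose value at $0$ is $\operatorname{ev}(Y):=Z$. Up to sign, brackets of the $f_i$ correspond to the same commutators of the $E_i$. Let $\mathfrak g_k$ be the span of the commutators of order at most $k$, and let $W_k=\operatorname{ev}(\mathfrak g_k)\subset W$.

For $i\ge1$, the matrix $E_i$ is idempotent and has rank one. Therefore, for every $Y$,
$$E_iYE_i\in\mathbb RE_i,\qquad [E_i,Y]+[E_i,[E_i,Y]]=2E_iY-2E_iYE_i.\tag{3.2}$$
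It follows that $E_iY\in\mathfrak g_{k+2}$ whenever $Y\in\mathfrak g_k$. For such $Y$ we have $\operatorname{ev}(E_iY)=Q_i\operatorname{ev}(Y)$ and $\operatorname{ev}([E_0,Y])=H\operatorname{ev}(Y)$. Thus
$$D_i\in W_1,\qquad Q_iW_k\subset W_{k+2},\qquad HW_k\subset W_k.\tag{3.3}$$
By the definition of $W$, this gives $\bigcup_kW_k=W$. So the brackets span $W$ at $0$.

Now let $\Pi$ be a product of matrices (3.1) in which exactly $k\ge1$ distinct nonzero indices occur. If a nonzero index is repeated, the first relation in (3.2) shortens the product, up to a scalar. Hence $\Pi$ is a multiple of a product with at most $k$ factors other than $E_0$. If this product ends with $E_0$, its value under $\operatorname{ev}$ is zero. Otherwise its value is obtained from some $-D_i$ by applying powers of $H$ and at most $k-1$ of the projections $Q_j$. By (3.3),
$$\operatorname{ev}(\Pi)\in W_{2k-1}.$$

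A bad bracket with $k\ge1$ distinct nonzero indices has order at least $2k$. It is a linear combination of such products $\Pi$, so its value lies in $W_{2k-1}$, as required. A bracket containing only $f_0$ vanishes at $0$. □

**Theorem 3.2.** *Let $A$ have nonzero rows, and fix any partition, any $\gamma_1,\dots,\gamma_m>0$ and any $\eta\in(0,1)$. Let $\alpha$ be the smallest eigenvalue of $H|_V$. For every sufficiently large integer $p$ there are convex weights satisfying*
$$w_i^{k+p}=w_i^k,\qquad (1-\eta)\frac{\gamma_i}{p}\le w_i^k\le(1+\eta)\frac{\gamma_i}{p},$$
*such that, for all $b\in\mathbb R^m$ and $x^0\in\mathbb R^n$, Algorithm 2.1 gives*
$$\|x^{jp}-\hat x\|\le e^{-(1-\eta)\alpha j}\,\|x^0-\hat x\|,\qquad j=0,1,2,\dots$$

**Proof.** Consider on $W$, for times $\tau\in[0,1]$, the system
$$\dot X=\sum_{i=1}^m\gamma_i(1+v_i(\tau))f_i(X)=f_0(X)+\sum_{i=1}^m\gamma_iv_i(\tau)f_i(X),\qquad |v_i|\le\eta/2,\tag{3.4}$$
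with $X(0)=0$. We construct a nondegenerate closed trajectory and then discretize it. If $\nu=0$, take $v=0$; only the estimate of $L$ at the end of the proof is then needed.

By Lemma 3.1 and Theorem 2.4, the points reachable at time $1/2$ form a neighborhood $\mathcal N$ of $0$. The fields (3.4) with constant controls have the same linear span as $f_0,\dots,f_m$. Apply Theorem 2.5 to them at $y=0$, with $T$ small. We obtain fields $g_1,\dots,g_\nu$ and positive times $t^0$ such that
$$\sum_lt_l^0<1/2,\qquad \beta(t^0)\in\mathcal N,\qquad \beta'(t^0)\text{ is invertible}.$$

For $t$ near $t^0$, define a control $v(\cdot\,;t)$ as follows. On $[0,1/2]$ use a fixed control that steers $0$ to $\beta(t^0)$. Then follow $g_\nu,\dots,g_1$ for the times $t_\nu,\dots,t_1$. Use $v=0$ for the remaining time.

The flow from time $1/2$ to time $1$ is an invertible affine map that sends $\beta(t)$ to $0$. Let $G(t)$ be its linear part, which is smooth in $t$. The endpoint of the trajectory is
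$$F(t)=G(t)\big(\beta(t^0)-\beta(t)\big).$$
Thus $F(t^0)=0$ and $F'(t^0)$ is invertible. Choose a closed ball $\mathcal B$ about $t^0$ on which $F$ is a diffeomorphism onto its image. By invariance of the Brouwer degree, every continuous map sufficiently close to $F$, uniformly on $\mathcal B$, has a zero in $\mathcal B$.

For $t\in\mathcal B$ and $0\le k<p$, put
$$w_i^k(t)=\gamma_i\int_{k/p}^{(k+1)/p}\big(1+v_i(\tau;t)\big)\,d\tau.$$
These weights are continuous in $t$, obey the stated bounds, and are convex for large $p$. In the representation (3.1), cycle $k$ acts on $\binom{X}{I}$ by
$$\Big(I-\sum_{i\in B_q}w_i^kE_i\Big)\cdots\Big(I-\sum_{i\in B_1}w_i^kE_i\Big)=I-\sum_{i=1}^mw_i^kE_i+O(p^{-2}).$$
The propagator of (3.4) over $[k/p,(k+1)/p]$ has the same expansion. The remainders are uniform in $k$ and $t$, and all these matrices have norm $1+O(1/p)$. Hence the product of $p$ cycles differs from the propagator over $[0,1]$ by $O(1/p)$, uniformly on $\mathcal B$.

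Let $L_p(t)$ and $X_p(t)$ be the operators of Lemma 2.3 after these $p$ cycles. We have shown that $X_p\to F$ uniformly. So, for every large $p$, there is $t_p\in\mathcal B$ with $X_p(t_p)=0$.

On $V$ we have $\sum_i\gamma_i(1+v_i)Q_i\succeq(1-\eta/2)\alpha I$. The linear part of the propagator therefore has norm at most $e^{-(1-\eta/2)\alpha}$, and $\|L_p(t_p)\|\le e^{-(1-\eta)\alpha}$ for large $p$. Repeat the weights $w_i^k(t_p)$ periodically. Lemma 2.3 gives $x^{(j+1)p}-\hat x=L_p(t_p)(x^{jp}-\hat x)$, which proves the theorem. □

**Remark 3.3.** With one row in each block, Theorem 3.2 applies to the classical cyclic Kaczmarz method. No rank or genericity assumption is needed. The restriction to one iterate per period is unavoidable, because a step with positive weight moves any point that violates the current equation.

## 4. Results for the block Kaczmarz method

From now on we use the block setting. The first relation in (3.2) fails for blocks of higher rank. We show that the conclusion of Theorem 3.2 can fail with it, and that overrelaxation restores exactness.

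### 4.1. Underrelaxation

**Theorem 4.1.** *There is a system with $A\in\mathbb R^{12\times4}$ of rank $4$, partitioned into four blocks of three orthonormal rows, with the following property. For every periodic choice of $\lambda_{k,s}\in[0,1]$, not all zero, and every $x^0$, the least squares solution is not a cluster point of the atomic steps of Algorithm 2.2.*

**Proof.** Let $\delta>0$ be small and put $\varepsilon=\delta^2$. Let $(g_s,\sigma_s)\in\mathbb R^2\times\{\pm1\}$, $s=1,\dots,4$, be
$$((1,0),1),\quad((-1,0),1),\quad((0,1),-1),\quad((0,-1),-1).$$
In $\mathbb R^4$ put
$$c_s=(g_s,-\delta\sigma_s,0),\qquad d_s=(\delta\sigma_sg_s,1,\delta\sigma_s).$$
Let the rows of $A_s$ be an orthonormal basis of $d_s^\perp$, and let $b^s=A_sc_s$. Block $s$ describes the line $c_s+\mathbb Rd_s$, and no two of these lines are parallel. Since $c_s\perp d_s$, the projection onto this line is
$$x\mapsto c_s+\frac{\langle d_s,x\rangle}{1+2\varepsilon}\,d_s.$$
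Here $M=I$, and $\sum_sc_s=0$ shows that the least squares solution is $0$. We construct a function that vanishes at $0$ and stays positive on every run that leaves $0$.

Write $x=(y,\delta h,\varepsilon z)$ with $y\in\mathbb R^2$, and use the coordinates $\xi=(y,h,z)$. Dropping the index $s$ from $g_s$ and $\sigma_s$, the displacement from $\xi$ to its projection is
$$F_s^\varepsilon(\xi)=\big(g-y+\varepsilon\sigma ag,\ a-\sigma-h,\ \sigma a-z\big),\qquad a=\frac{h+\sigma\langle g,y\rangle+\varepsilon\sigma z}{1+2\varepsilon}.$$
This formula also makes sense for $\varepsilon=0$, and $\|F_s^\varepsilon(\xi)-F_s^0(\xi)\|\le C\varepsilon\|\xi\|$. Here and below, $c$ and $C$ denote positive constants independent of $\xi$, $s$ and small $\varepsilon$. Define
$$\mu=\frac{1+\varepsilon}{1+2\varepsilon},\qquad \mathcal L_s^\varepsilon\phi=\langle\nabla\phi,F_s^\varepsilon\rangle+\mu\phi,\qquad \phi_\varepsilon=(1+2\varepsilon)z+\frac{h^2-\|y\|^2}{2}-\frac{z^2}{4}.$$
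Because $(1+2\varepsilon)\sigma a=\sigma h+\langle g,y\rangle+\varepsilon z$, the linear terms of $\mathcal L_s^\varepsilon\phi_\varepsilon$ cancel. What remains is the quadratic form
$$\mathcal L_s^\varepsilon\phi_\varepsilon=\|y\|^2-\varepsilon\sigma a\langle g,y\rangle+h(a-h)-\frac{z(\sigma a-z)}2+\mu\Big(\frac{h^2-\|y\|^2}{2}-\frac{z^2}{4}\Big).\tag{4.1}$$
For $\varepsilon=0$ it equals
$$\tfrac12\big(\|y\|^2-\langle g,y\rangle^2\big)+\tfrac14a^2+\tfrac14(z-\sigma a)^2.$$
This form is nonnegative, and its kernel is the line spanned by $e_s=(g_s,-\sigma_s,0)$. If $\Delta_s(\xi)$ denotes the distance from $\xi$ to that line, then
$$\mathcal L_s^0\phi_0\ge c\,\Delta_s^2.\tag{4.2}$$

To gain positivity along the four lines $\mathbb Re_s$, put
$$\psi(\xi)=-\frac{2h(y_1^2-y_2^2)+\|\xi\|^4/4}{1+\|\xi\|^2/2}.$$
For each $s$ we have $\psi(te_s)=\chi(t):=(2t^3-t^4)/(1+t^2)$ and $F_s^0(te_s)=(1-t)e_s$. Therefore
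$$\mathcal L_s^0\psi(te_s)=(1-t)\chi'(t)+\chi(t)=t^2\,\frac{(t^2+4)(t-1)^2+2}{(1+t^2)^2}\ge ct^2.\tag{4.3}$$
The function $\psi$ vanishes to third order at $0$ and has bounded second derivatives. Hence
$$|\psi|\le C\|\xi\|^2,\qquad\|\nabla\psi\|\le C\|\xi\|,\qquad\|\nabla^2\psi\|\le C\min\{1,\|\xi\|\},\tag{4.4}$$
and consequently $\|\nabla\mathcal L_s^0\psi\|\le C\|\xi\|$. Comparing $\xi$ with its orthogonal projection onto $\mathbb Re_s$ and using (4.3), we get
$$\mathcal L_s^0\psi\ge c\big(\|\xi\|^2-\Delta_s^2\big)-C\|\xi\|\Delta_s\ge\frac c2\|\xi\|^2-C'\Delta_s^2$$
for some constant $C'$. By (4.2), we can fix $\kappa>0$ so small that $\mathcal L_s^0(\phi_0+\kappa\psi)\ge c\|\xi\|^2$ for all $s$, with a new constant $c$.

By (4.1) and (4.4), the functions $\mathcal L_s^\varepsilon(\phi_\varepsilon+\kappa\psi)$ and $\mathcal L_s^0(\phi_0+\kappa\psi)$ differ by at most $C\varepsilon\|\xi\|^2$. Fix $\varepsilon>0$ small enough and put $\rho=\phi_\varepsilon+\kappa\psi$. Then
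$$\rho(0)=0,\qquad\langle\nabla\rho,F_s^\varepsilon\rangle+\mu\rho>0\quad\text{for all }\xi\ne0\text{ and all }s.\tag{4.5}$$

A step with $0<\lambda<1$ is the flow of $F_s^\varepsilon$ for the time $-\log(1-\lambda)$. Along it, $e^{\mu t}\rho$ increases strictly, by (4.5) and because $F_s^\varepsilon(0)\neq0$. A step with $\lambda=1$ ends at a point $\xi\ne0$ where $F_s^\varepsilon=0$, and (4.5) gives $\rho>0$ there. So every step with $\lambda\in(0,1]$ maps $\{\rho\ge0\}$ into $\{\rho>0\}$. In particular, no nonempty composition of such steps fixes $0$.

Finally, take a periodic choice of parameters. If only one block is used, the iterates converge to a point of its line, which is not $0$. Otherwise two nonparallel lines are used. The linear part of a step with $\lambda\in(0,1]$ strictly shortens every vector not parallel to its line and fixes the others. Hence the map of one period, started at any position in the period, is a strict contraction. The cluster points of the atomic steps are the fixed points of these finitely many maps, and none of them is $0$. □

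**Remark 4.2.** For this system and this partition, Theorem 3.2 with $\gamma_i=1$ supplies periodic convex weights whose limit cycle contains the least squares solution. No periodic underrelaxation of the optimal weights achieves this, even if it is allowed to depend on $b$. The advantage of convex weights seen after two steps in [15, Remark 2.5] thus has a counterpart in the limit.

### 4.2. Overrelaxation and finite termination

A *word* is a finite sequence of block steps, in any order. It is *admissible* if its parameters lie in $[0,2)$. By inserting zero parameters, every word becomes a run of Algorithm 2.2. A step acts on $V$ by $I-\lambda Q_s$ and on $W$ by
$$\varphi_{s,\lambda}(X)=X+\lambda f_s(X).$$
For $\lambda=1-e^{-t}$ this map is the flow $e^{tf_s}$, and for $\lambda=2$ it is an isometric involution. For $\lambda\ne1$ its inverse is $\varphi_{s,\lambda/(\lambda-1)}$.

We shall enlarge the set of available vector fields by conjugation, convex combination and closure. This is a standard technique of geometric control; see [3, 11] for its use with compact groups and affine systems. We begin with an elementary fact.

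**Lemma 4.3.** *Let a closed convex cone $\mathcal C$ in a finite-dimensional space be invariant under a compact linear group $K$. If $-Z\in\mathcal C$ for every $K$-fixed $Z\in\mathcal C$, then $\mathcal C$ is a subspace.*

**Proof.** Let $\ell$ be a linear functional that is nonnegative on $\mathcal C$, and let $Z\in\mathcal C$. The Haar mean of the vectors $kZ$, $k\in K$, is a fixed element of $\mathcal C$, so $\ell$ vanishes on it. The continuous nonnegative function $k\mapsto\ell(kZ)$ thus has mean zero, and $\ell(Z)=0$. By separation, $-Z\in\mathcal C$. □

**Lemma 4.4.** *Every translation of $W$ is a limit of admissible words. Moreover, the brackets of $f_1,\dots,f_q$ span $W$ at every point.*

**Proof.** Let $\mathcal R$ be the group of isometries of $W$ generated by the maps $\varphi_{s,2}$. Let $K$ be the closure of the group of their linear parts. For $U\in\mathcal R$ with linear part $k$, put
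$$(U_*f_s)(X)=kf_s(U^{-1}X).$$
Let $\mathcal C$ be the closed convex cone generated by these affine fields. For $t\geq0$, the flow $Ue^{tf_s}U^{-1}$ of $U_*f_s$ is a word with parameters in $[0,2]$. By the Lie product formula and continuity, every forward flow of a field in $\mathcal C$ is a limit of admissible words.

The cone $\mathcal C$ lies in the Lie algebra $\mathfrak g$ generated by the $f_s$. Indeed, conjugation by $\varphi_{s,\lambda}$ preserves $\mathfrak g$ for $\lambda<1$ and depends rationally on $\lambda$, so it also preserves $\mathfrak g$ for $\lambda=2$. Both assertions will therefore follow once we show that $\mathcal C$ contains all constant fields.

Let $N\subset W$ be the cone of constant fields in $\mathcal C$. It is closed and $K$-invariant. A $K$-fixed vector is annihilated by every $Q_s$, hence by $H$, so it is zero. By Lemma 4.3, $N$ is a subspace. It is invariant under each $I-2Q_s$, hence under each $Q_s$. The orthogonal projection $\pi$ of $W$ onto $N^\perp$ therefore commutes with $K$ and with all $Q_s$.

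We claim that the vectors $\pi g(0)$, for $g=U_*f_s$, form a bounded set. Otherwise, take such fields $g_l$ with $\|\pi g_l(0)\|\to\infty$. Their linear parts have norm at most one. Hence a subsequence of
$$\frac{g_l-(I-\pi)g_l(0)}{\|\pi g_l(0)\|}\in\mathcal C$$
converges to a constant unit field in $N^\perp$. This contradicts the definition of $N$.

It follows that $\pi f_s(U^{-1}0)$ is bounded over $U\in\mathcal R$. Summing over $s$ shows that $H\pi U^{-1}0$, and hence $\pi U^{-1}0$, is bounded. Thus the group of isometries of $N^\perp$ generated by the maps
$$X\mapsto(I-2Q_s)X+2\pi D_s$$
has a bounded orbit. The center $X_0$ of the smallest ball containing this orbit is a common fixed point, so $Q_sX_0=\pi D_s$ for all $s$. Summing and using (2.2), we get $X_0=0$. Hence all $D_s$ lie in $N$, and $N=W$ by the minimality of $W$. □

It remains to remove the dependence on the starting point.

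**Lemma 4.5.** *There is an admissible word with $L=0$. There is also a word of length at most $2r^2$, with real parameters, for which $L=0$.*

**Proof.** Split $V$ into an orthogonal sum of minimal subspaces invariant under all $Q_s$. Words that annihilate the individual summands can be concatenated. It is therefore enough to treat one summand $V'$, of dimension $d$, with the bound $2d^2$. We restrict all operators to $V'$.

Let $\Gamma$ be the group generated by the operators $I-\lambda Q_s$ with real $\lambda\ne1$. With complex $\lambda\neq1$, these operators generate an algebraic group whose Lie algebra is generated by the $Q_s$ [4, Sections 2.2 and 7]. The real points of that group contain $\Gamma$, and their identity component is generated by the operators $e^{tQ_s}\in\Gamma$. So $\Gamma$ is a semialgebraic Lie group with Lie algebra generated by the $Q_s$.

The orbits of $\Gamma$ in the projective space of $V'$ are consequently semialgebraic embedded submanifolds. The frontier of an orbit is invariant and has smaller dimension. Hence an orbit $\mathcal O$ of least dimension is compact. Remark 2.6 applies on $\mathcal O$ to the flows $e^{-tQ_s}$, and $\dim\mathcal O\le d-1$. The lines in $\mathcal O$ span an invariant subspace, so they span $V'$.

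Suppose that the word constructed so far has matrix $L\ne0$. Choose $[v]\in\mathcal O$ with $z=Lv\ne0$. Since $L$ is a limit of elements of $\Gamma$, we have $[z]\in\mathcal O$. Choose $s$ with $Q_sz\ne0$. Then
$$y:=[Q_sz]=\lim_{\lambda\to-\infty}[(I-\lambda Q_s)z]\in\mathcal O.$$
If we steer $[z]$ to $y$ and then apply $I-Q_s$, the extended word annihilates both $v$ and $\ker L$. Its rank is therefore smaller than that of $L$.

With real parameters, one step brings $[z]$ close to $y$, and at most $2(d-1)$ further steps reach $y$, by Remark 2.6(ii). Each reduction of the rank thus costs at most $2d$ steps, and the total is at most $2d^2$.

For admissible words, let $\mathcal S$ be the closure in $GL(V')$ of the positive multiples of invertible admissible words. This semigroup contains the compact group $K'$ topologically generated by the reflections $I-2Q_s$. The symmetric operators $Y$ with $e^{-tY}\in\mathcal S$ for all $t\ge0$ form a closed convex cone, by the Lie product formula. This cone contains $\pm I$ and all $Q_s$, and it is invariant under conjugation by $K'$.

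A symmetric operator commuting with $K'$ is scalar, since its eigenspaces are invariant and $V'$ is minimal. By Lemma 4.3 the cone also contains $-Q_s$. Hence $\mathcal S\supset\Gamma$, and the images of $[z]$ under invertible admissible words are dense in $\mathcal O$. By Remark 2.6(i), one of these images can be steered to $y$ with parameters in $(0,1)$. So the rank can be reduced by admissible words as well. □

**Theorem 4.6.** *Let $A$ have nonzero rows and fix any partition. There are an integer $p$ and parameters $\lambda_{k,s}\in[0,2)$, $0\le k<p$, such that Algorithm 2.2 gives*
$$x^p=\hat x\qquad\text{for all }b\in\mathbb R^m\text{ and }x^0\in\mathbb R^n.$$
*Here $\hat x$ is the minimizer of $\|Ax-b\|_M$ nearest to $x^0$. If arbitrary real parameters are allowed, the same can be achieved with at most $2r(m+r)$ nonzero parameters.*

**Proof.** By Lemma 2.3 we need a word with $L=0$ and $X=0$. Let $\Phi$ be a word from Lemma 4.5. It acts on $W$ as a constant map, with some value $X_1$, and every word beginning with $\Phi$ has $L=0$. It remains to steer $X_1$ to $0$.

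First take $\Phi$ admissible. By Lemma 4.4 and Remark 2.6(i), there is a nonempty open subset of $W$ whose points can be steered to $0$ with parameters in $(0,1)$. Some translation moves $X_1$ into this set. By Lemma 4.4, so does some admissible word. This proves the first assertion.

Now take $\Phi$ of length at most $2r^2$. Slightly change those of its parameters that equal $1$. This gives an invertible word $\widetilde\Phi$ of the same length, with $\widetilde\Phi(0)$ as close to $X_1$ as we wish. By Lemma 4.4 and Remark 2.6(ii), at most $2\nu$ steps lead from $X_1$ to $\widetilde\Phi(0)$. The word $\widetilde\Phi^{-1}$ then leads to $0$. By (2.3), the total length is at most
$$4r^2+2r(m-r)=2r(m+r).\qquad\square$$

**Remark 4.7.** The interval $[0,2)$ in Theorem 4.6 cannot be replaced by $[0,\Lambda]$ with a fixed $\Lambda<2$. Choose $\theta\in(0,1)$ with $1+\theta>\Lambda$. Take $b=0$ and two blocks consisting of unit rows in $\mathbb R^2$ with $\langle a^1,a^2\rangle=-c$, where $0<c<1$. Put $\ell_1=\langle a^1+\theta a^2,x\rangle$ and $\ell_2=\langle\theta a^1+a^2,x\rangle$. A step on the first row changes these numbers into
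$$\ell_1-\lambda\frac{1-\theta c}{1-\theta^2}(\ell_1-\theta\ell_2),\qquad \ell_2+\lambda\frac{c-\theta}{1-\theta^2}(\ell_1-\theta\ell_2).$$
Both fractions tend to $1/(1+\theta)$ as $c\to1$. For $c$ near $1$ and $0\le\lambda\le\Lambda$, the step therefore preserves the cone $\ell_1,\ell_2>0$. By symmetry, so does a step on the second row. A run started in this cone never reaches $0$.

## 5. Conclusions

The least squares bias of sequential block iteration can be removed exactly by weights that do not depend on the right-hand side. Small periodic convex weights always suffice, and the iterates taken once per period then converge linearly. The weights that are optimal for a single step are less flexible: their periodic underrelaxation can miss the least squares solution. With suitable parameters in $[0,2)$, they reach the weighted least squares solution of the simultaneous method in finitely many steps.

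We have not bounded the period in Theorem 3.2 or the length of the admissible run in Theorem 4.6, and we do not give an efficient procedure for computing the weights. These questions remain open.
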